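# ASYMPTOTIC OPTIMALITY OF JUNCTION-TREE TRACK-AND-STOP VIA RELATIVE ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Junction-Tree Track-and-Stop (JT-TaS) identifies the best joint action of a factored multi-agent bandit. Anonymous (2026) proved that it is δ-PAC and asymptotically optimal. We give a short proof of this theorem for the same algorithm and the same stopping boundary. The main observation is that forced exploration, besides making the estimates accurate, makes the shortfall of each sample count small relative to that count. Since the characteristic-time objective is monotone, homogeneous and convex, the stopping statistic then grows at the optimal rate on almost every sample path. One pathwise bound gives finite stopping, the almost-sure limit, the limit in expectation, and convergence of all moments. The only concentration result we import is Ville's inequality. We also give a short proof of the conic reformulation from which the algorithm computes its targets.

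## 1 INTRODUCTION

In a factored Multi-Agent Multi-Armed Bandit (MAMAB), the reward of a joint action is a sum of separately observed local rewards. Fixed-confidence Best-Arm Identification (BAI) asks for the best joint action, with error probability at most δ. Its asymptotic cost is determined by a characteristic time $T^\star_\theta$ (Garivier and Kaufmann, 2016; Vannella et al., 2023).

Anonymous (2026), called *the source paper* below, expresses $T^\star_\theta$ as a second-order cone program (SOCP) on a Junction Tree (JT). Its main theorem states that the resulting algorithm, JT-TaS, is δ-PAC and uses asymptotically $2\sigma^2T^\star_\theta\log(1/\delta)$ rounds. The proof shows that the targets, the realized allocation and the quantized statistic are asymptotically optimal almost surely. To treat the expectation, it then repeats these steps quantitatively on a sequence of good events. It also imports a deviation inequality for exponential families and a change-of-measure lower bound.

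We need only one pass, and neither imported result. A single random variable $W$ with an exponential tail bounds the reward noise and the sampling shortfall at all times. After $O(W^2)$ rounds, forced exploration has made every count much larger than $W$. From then on, each error in the algorithm costs only a factor close to one.

**Contributions.**

1. **A short proof of asymptotic optimality.** Thm. 7 contains Theorem 10 of the source paper, including the general schedules and inexact solvers allowed in its appendix. It adds convergence in every $L^p$, $p<\infty$.
2. **A direct proof of correctness.** One Gaussian mixture validates the exact boundary used by JT-TaS (Lem. 6).
3. **A short proof of the JT reformulation.** Thm. 3 is Theorem 5 of the source paper. One direction is a sum of constraints, and the other is an explicit feasible point.

## 2 RELATED WORK

**Track-and-Stop analyses.** Garivier and Kaufmann (2016) use continuity of the optimal allocation, a tracking lemma, and good events indexed by the horizon. Degenne and Koolen (2019) treat non-unique allocations through upper hemicontinuity. Degenne et al. (2019) and Poiani et al. (2025) use concavity to compare information values instead of allocations, and we do the same. Their arguments rely on deterministic tracking, additive error terms and good events, and do not cover the randomized, quantized rule studied here.

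The closest work is the source paper. We take from it the multiplicative comparison of gaps, the use of convexity and coordinatewise domination, and the pathwise lower bound on the stopping time. We reprove each where it is needed.

**Integrable times and martingales.** Bounding a convergence time by a polynomial in light-tailed random variables is a technique of Qin et al. (2017). Shang et al. (2020) apply it to randomized sampling, and Qin and Russo (2024) to direct tracking. They use it to show that the sampling proportions converge, a step we avoid. Our bound on counts is a variant of Dann et al. (2017, Lemma F.4), with a factor near one in place of $1/2$. Lem. 6 uses the method of mixtures (Robbins, 1970). The boundary, its validity, and the use of geometrically spaced scales to prove it come from Kaufmann and Koolen (2021).

**Graphical inference and linear programs.** JT consistency is classical (Lauritzen and Spiegelhalter, 1988; Wainwright and Jordan, 2008). So is the conversion of dynamic programs into linear constraints (Martin et al., 1990). Bauer et al. (2023) augment messages with additive statistics. The program in Sec. 5 is essentially that of the source paper, which also uses the gluing of subtree assignments. We shorten its verification.

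## 3 PROBLEM SETTING

**Factored reward model.** There are $N$ agents with at most $K$ actions each. The joint action set is $\mathcal A=\prod_i\mathcal A_i$, with $|\mathcal A|\ge2$. Each factor $e\in[\rho]$ has a scope $\mathcal S_e\subseteq[N]$, and $a_e$ is the restriction of $a$ to $\mathcal S_e$.

A *local arm* is a pair $j=(e,x)$, where $x$ is an assignment to $\mathcal S_e$. Let $d$ be the number of local arms, and let $\chi(a)\in\{0,1\}^d$ indicate the $\rho$ local arms $(e,a_e)$. An instance $\theta\in\mathbb R^d$ gives action $a$ the mean $\theta(a)=\sum_e\theta_{e,a_e}$.

**Sequential decision process.** In round $t$ the learner plays $a_t$. For each $e$, it observes a fresh, independent $\mathcal N(\theta_{e,a_{t,e}},\sigma^2)$ reward, with $\sigma>0$ known. Let $\mathcal F_t$ be the history, $N_t=\sum_{s\le t}\chi(a_s)$ the vector of counts, and $\hat\theta_t$ the vector of empirical local means. Inequalities between vectors are coordinatewise.

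**Best-Arm Identification.** We consider instances with a unique best action $a^\star$. Write $\Delta(a)=\theta(a^\star)-\theta(a)$ and $\Delta_{\min}=\min_{a\ne a^\star}\Delta(a)$.

**Definition 1.** For $\delta\in(0,1/2)$, an algorithm is *δ-PAC* if, on every such instance, it stops almost surely (a.s.) and returns $a^\star$ with probability at least $1-\delta$.

## 4 SAMPLE COMPLEXITY AND THE CHARACTERISTIC TIME

Let $J(a,b)=\{j:\chi_j(a)\ne\chi_j(b)\}$, and let $\tilde\Lambda=\operatorname{conv}\{\chi(a):a\in\mathcal A\}$ be the set of feasible allocations. For any $w\in[0,\infty)^d$, with $1/0=\infty$, define

$$
V_w(a,b)=\sum_{j\in J(a,b)}\frac1{w_j},\qquad
T_\theta(w)=\max_{a\ne a^\star}\frac{V_w(a,a^\star)}{\Delta(a)^2},\qquad
T^\star_\theta=\min_{w\in\tilde\Lambda}T_\theta(w).
$$

The minimum is attained and lies in $(0,\infty)$. Indeed, $T_\theta$ is positive and lower semicontinuous on the compact set $\tilde\Lambda$, and finite at the uniform allocation. From the function $x\mapsto1/x$ it inherits three properties:

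$$
T_\theta\text{ is nonincreasing},\qquad T_\theta\text{ is convex},\qquad T_\theta(cw)=T_\theta(w)/c\quad(c>0).\tag{1}
$$

Put $\Gamma=2\sigma^2T^\star_\theta$ and $L=\log(1/\delta)$. Every family of δ-PAC algorithms has $\liminf_{\delta\downarrow0}\mathbb E_\theta[\tau_\delta]/L\ge\Gamma$ (Vannella et al., 2023). This explains the word "optimal", but none of our proofs uses it.

## 5 JUNCTION-TREE REPRESENTATION OF THE CHARACTERISTIC TIME

**Junction-tree setup.** Fix the JT of an elimination order $O$ with induced width $w_O$. We use its standard properties (Wainwright and Jordan, 2008). It is a tree of at most $N$ *bags* covering $[N]$, each containing at most $w_O+1$ agents. Every scope lies in some bag. The bags containing a given agent form a subtree, which is the *running-intersection* property.

Fix a root $C_\circ$, an order on the children of each bag, and for each factor one *host* bag containing its scope. Let $S_C$ be the intersection of $C$ with its parent, with $S_{C_\circ}=\varnothing$.

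**Globally feasible allocations.** Let $\mathcal M_O$ be the set of families $\mu=(\mu_C)$ of distributions on bag assignments such that adjacent bags have the same marginal on their intersection. Let $w^\mu_{e,x}$ be the probability of $x$ under the distribution of the host of $e$. *JT sampling* from $\mu$ visits parents before children, and draws $a_C$ from $\mu_C$ conditioned on the value $a_{S_C}$ already drawn.

**Proposition 2 (Feasible allocations).** *JT sampling from $\mu\in\mathcal M_O$ gives $\mathbb E[\chi(a)]=w^\mu$. Moreover, $\tilde\Lambda=\{w^\mu:\mu\in\mathcal M_O\}$.*

The proof is in App. A.1.

**Competing actions.** A bag $C$ with children $D_1,\dots,D_m$ has *stages* $(C,0),\dots,(C,m)$ and $(C,\uparrow)$. Each stage $v$ has a set of factors $F_v$ and a set of agents $B_v$:

- At $(C,i)$, the factors are those hosted at $C$ or in the subtrees of $D_1,\dots,D_i$, and $B_v=C$.
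- At $(C,\uparrow)$, the factors are those of $(C,m)$, and $B_v=S_C$.

For $u\in\mathbb R^d$, define the partial gap and partial cost

$$
\Delta_v(a)=\sum_{e\in F_v}(\theta_{e,a^\star_e}-\theta_{e,a_e}),\qquad
c_v(a)=\sum_{e\in F_v:\,a_e\ne a^\star_e}(u_{e,a_e}+u_{e,a^\star_e}).
$$

The *gap-state width* $H=H_\theta(O)$ is the largest number of values that any $\Delta_v(a)$ takes with $a_{B_v}$ fixed.

**Equivalent JT formulation.** Write $a\sim_v b$ if $a_{B_v}=b_{B_v}$ and $\Delta_v(a)=\Delta_v(b)$. Introduce one real variable for each class of each relation $\sim_v$, and let $y_v(a)$ denote the variable of the class of $a$. The program minimizes $z$ subject to

$$
\mu\in\mathcal M_O,\qquad w=w^\mu,\qquad u_j\ge0,\quad u_jw_j\ge1\quad\text{for all }j,\tag{2}
$$

and, for all $a\in\mathcal A$, all bags $C$ and all $1\le i\le m$,

$$
\begin{aligned}
y_{C,0}(a)&\ge c_{C,0}(a), &\qquad y_{C,i}(a)&\ge y_{C,i-1}(a)+y_{D_i,\uparrow}(a),\\
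y_{C,\uparrow}(a)&\ge y_{C,m}(a), &\qquad z\,\Delta(a)^2&\ge y_{C_\circ,\uparrow}(a).
\end{aligned}\tag{3}
$$

Many actions give the same inequality, and each inequality is kept once. The conditions on $u_j$ are the cone constraints $\|(2,u_j-w_j)\|_2\le u_j+w_j$. All other constraints are linear.

**Theorem 3 (JT reformulation).** *The SOCP (2)–(3) has $O((NH+\rho)K^{w_O+1})$ variables and $O((NH^2+\rho)K^{w_O+1})$ constraints. Its feasible set projects onto*

$$\{(w,z)\in\tilde\Lambda\times\mathbb R:\ T_\theta(w)\le z\}.$$

*Hence its value is $T^\star_\theta$, and every optimal solution gives an optimal allocation.*

The proof is in App. A.2.

## 6 JUNCTION-TREE TRACK-AND-STOP

We first restate the algorithm of the source paper.

**Schedules.** Fix a list $\mathcal A_0$ of $n_0$ actions that together contain every local arm. The following are deterministic and do not depend on δ:

- an infinite set $\mathcal U$ of update times, starting at $n_0$, whose consecutive ratios are bounded;
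- an infinite set $\mathcal Q$ of check times, all at least $n_0$, whose consecutive ratios tend to one;
- grid sizes $\eta_t>0$ and solver tolerances $\xi_t\ge0$, both tending to zero.

This covers conditions (48)–(49) of the source paper. Its Algorithm 1 uses doubling updates, square check times, $\eta_t=c_\eta/\log(t+2)$ and $\xi_t=0$.

**Quantized JT targets.** Let $\vartheta_t$ be $\hat\theta_t$ with each coordinate rounded to a nearest multiple of $\eta_t$. Rounding changes the difference between the values of two actions by at most $\rho\eta_t$.

The initial target $\mu$ is uniform. After round $t\in\mathcal U$, if $\vartheta_t$ has a unique best action, the target is replaced by a measurably chosen $\mu\in\mathcal M_O$ with

$$
T_{\vartheta_t}(w^\mu)\le(1+\xi_t)\,T^\star_{\vartheta_t}.\tag{4}
$$

**Sampling and forced exploration.** The first $n_0$ rounds and all later square-numbered rounds are *forced*: they play $\mathcal A_0$ cyclically. Every other round uses JT sampling from the current target. At least $\lfloor\sqrt t\rfloor$ of the first $t$ rounds are forced. Thus, for every integer $k\ge1$,

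$$
t\ge(n_0k)^2\quad\Longrightarrow\quad N_{t,j}\ge k\ \text{ for all }j.\tag{5}
$$

The sampling rule does not involve δ, so all the stopping times are defined on one infinite run.

**JT stopping rule.** For $t\ge n_0$, if $\hat\theta_t$ and $\vartheta_t$ have the same unique best action $b$, set

$$
\underline Z_t=\min_{a\ne b}\frac{[\vartheta_t(b)-\vartheta_t(a)-\rho\eta_t]_+^2}{2\sigma^2\,V_{N_t}(a,b)}.\tag{6}
$$

Otherwise set $\underline Z_t=0$. Grouping the actions $a$ by their quantized gap turns (6) into equation (3) of the source paper. The algorithm returns $b$ at time

$$
\tau_\delta=\inf\{t\in\mathcal Q:\underline Z_t>\beta(t,\delta)\},\qquad
\beta(t,\delta)=\alpha_\delta+3\sum_j\log(1+\log N_{t,j}).
$$

With $h(x)=x-\log x$ on $[1,\infty)$, the constant is $\alpha_\delta=2d\,e^{1/\kappa}(\omega+\log\kappa)$, where

$$
\omega=\frac{h^{-1}(1+L/d)+\log(\pi^2/3)}2,\qquad
\kappa=\max\Big\{h^{-1}(\omega),\frac1{\log(3/2)}\Big\}.
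$$

This is the boundary (63) of the source paper. The two terms of the maximum give the two branches of its equation (61), because $h^{-1}(\omega)=\omega+\log h^{-1}(\omega)$. We need only three facts:

$$
\kappa\ge2,\qquad
\alpha_\delta\ge\Big(1+\frac1\kappa\Big)\big(L+d\log(2\kappa^2)\big),\qquad
\lim_{\delta\downarrow0}\frac{\alpha_\delta}L=1.\tag{7}
$$

The first holds because $\log(3/2)<1/2$. The second follows from $h^{-1}(x)\ge x$ and $e^x\ge1+x$. The third follows from $h^{-1}(x)\sim x$, which gives $\kappa\sim\omega\sim L/(2d)$.

**Relative errors.** Let $p_s=\mathbb E_\theta[\chi(a_s)\mid\mathcal F_{s-1}]$ and $P_t=\sum_{s\le t}p_s$. By Prop. 2, in an unforced round $p_s=w^\mu$ for the current target $\mu$.

**Lemma 4 (Relative errors).** *For each $\varepsilon\in(0,1)$ there is a random time $R\in\mathcal U$, not depending on δ and with all moments finite, such that a.s., for all $t\ge R$,*

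$$
2\rho\big(\|\hat\theta_t-\theta\|_\infty+\eta_t\big)\le\varepsilon\Delta_{\min},\qquad
\xi_t\le\varepsilon,\qquad
P_t\le(1+\varepsilon)N_t.\tag{8}
$$

The proof is in App. B.2. The time $R$ need not be a stopping time, since we use it only path by path. The next statement is a deterministic consequence of (1) and (8), proved in App. B.3.

**Proposition 5 (Evidence growth).** *Let $\gamma=1/(1-\varepsilon)$ and let $R$ be as in Lem. 4. For all $t\ge R$,*

$$
\gamma^{-8}\,(t-\sqrt t-R)\ \le\ \Gamma\,\underline Z_t\ \le\ \gamma^2\,t.
$$

Correctness rests on the following bound, proved in App. B.4.

**Lemma 6 (Validity of the boundary).** *With probability at least $1-\delta$, for all $t\ge n_0$,*

$$
\sum_j\frac{N_{t,j}(\hat\theta_{t,j}-\theta_j)^2}{2\sigma^2}\le\beta(t,\delta).
$$

**Asymptotic optimality.** These three statements give the main theorem.

**Theorem 7 (Asymptotic optimality).** *JT-TaS is δ-PAC, and $\tau_\delta$ has finite moments of all orders. As $\delta\downarrow0$,*

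$$
\frac{\tau_\delta}{\log(1/\delta)}\longrightarrow2\sigma^2T^\star_\theta
\qquad\text{a.s. and in }L^p\text{ for every }1\le p<\infty.
$$

*In particular, $\mathbb E_\theta[\tau_\delta]/\log(1/\delta)\to2\sigma^2T^\star_\theta$.*

The proof is in App. B.5.

## 7 COMPARISON WITH THE ORIGINAL PROOF

The source paper reaches its Theorem 10 through Lemmas 7, 8 and 23–34 and Proposition 9. We use Prop. 2, Lem. 4, Prop. 5 and Lem. 6. The table shows what happens to each part of the original argument.

| Step in the source paper | Here |
|---|---|
| Additive tracking bounds, lower bounds on near-optimal marginals, and a Lipschitz estimate for $T_\theta$ | $P_t\le(1+\varepsilon)N_t$, then (1) |
| An almost-sure analysis, then a second analysis with good events and tail sums | One pathwise bound, (12) |
| The exact likelihood-ratio statistic and its comparison with the quantized one | Direct estimates of (6) |
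| Theorem 7 of Kaufmann and Koolen (2021), applied after serializing the observations | One Gaussian mixture |
| The change-of-measure lower bound | Dominated convergence |

The first row is also the main difference from the other analyses in Sec. 2. An additive error in the counts must be passed through the objective by a continuity or boundedness estimate. A relative error passes through by monotonicity and homogeneity alone.

## 8 CONCLUSION

The optimality of JT-TaS follows from Ville's inequality, forced exploration, and three properties of $x\mapsto1/x$. The junction tree enters the statistical argument only through the identity $\mathbb E[\chi(a)]=w^\mu$. As in the source paper, the limits are for a fixed instance. With a logarithmically shrinking grid, $R$ can be exponentially large in $1/\Delta_{\min}$.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

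# APPENDIX

## A PROOFS FOR THE JUNCTION-TREE REFORMULATION

### A.1 Proof of Prop. 2: feasible allocations

When JT sampling reaches $C$, the agents of $C$ already assigned are exactly those of $S_C$, by running intersection. By induction the parent bag has its prescribed law, so $a_{S_C}$ is distributed as the marginal of $\mu_C$. The conditioning is therefore a.s. well defined, and $a_C$ has law $\mu_C$. Hence $w^\mu=\mathbb E[\chi(a)]\in\tilde\Lambda$.

Conversely, any $w\in\tilde\Lambda$ equals $\mathbb E[\chi(a)]$ for some law on $\mathcal A$. The bag marginals $\mu$ of that law lie in $\mathcal M_O$ and satisfy $w^\mu=w$. □

### A.2 Proof of Thm. 3: equivalence and size

**Feasibility implies $T_\theta(w)\le z$.** By (2) and Prop. 2, $w\in\tilde\Lambda$ and $u_j\ge1/w_j$. Fix $a$ and add all its inequalities in (3). Each $y_v(a)$ occurs once on each side and cancels, leaving

$$
z\,\Delta(a)^2\ge\sum_Cc_{C,0}(a)\ge V_w(a,a^\star).
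$$

**Every $w\in\tilde\Lambda$ with $T_\theta(w)\le z$ extends to a feasible point.** Each local arm either lies in some $J(a,a^\star)$ or is the only arm of its factor. In both cases $w_j>0$. Take $\mu$ from Prop. 2 and set

$$
u_j=1/w_j,\qquad y_v(a)=\max_{b\sim_va}c_v(b).
$$

The constraint at $(C,0)$ is immediate. The constraint at $(C,\uparrow)$ holds because the class of $a$ at that stage contains its class at $(C,m)$. The root constraint holds because each $b$ in the root class of $a$ has cost $V_w(b,a^\star)\le z\Delta(b)^2=z\Delta(a)^2$.

It remains to treat $v=(C,i)$ for $i\ge1$. Put $v'=(C,i-1)$ and $v''=(D_i,\uparrow)$, so that $F_v$ is the disjoint union of $F_{v'}$ and $F_{v''}$. Let $a'$ and $a''$ attain the maxima $y_{v'}(a)$ and $y_{v''}(a)$. Let $b$ equal $a''$ on the agents appearing in the subtree of $D_i$, and $a'$ elsewhere.

An agent appearing both inside and outside that subtree lies in $S_{D_i}\subseteq C$, where $a'$ and $a''$ both agree with $a$. So $b$ agrees with $a''$ on every bag inside the subtree, and with $a'$ on every bag outside it. Hence $b_C=a_C$ and $\Delta_v(b)=\Delta_{v'}(a')+\Delta_{v''}(a'')=\Delta_v(a)$. Thus $b\sim_va$, and

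$$
y_v(a)\ge c_v(b)=c_{v'}(a')+c_{v''}(a'')=y_{v'}(a)+y_{v''}(a).
$$

**Size.** There are fewer than $3N$ stages, each with at most $HK^{w_O+1}$ classes. At a given stage, an inequality in (3) is determined by $a_C$ and at most two partial gaps. So (3) has $O(NH^2K^{w_O+1})$ distinct inequalities. Since $d\le\rho K^{w_O+1}$, (2) adds $O((N+\rho)K^{w_O+1})$ variables and constraints. □

The construction of $b$ also shows that, given $a_C$, every pair of attainable gaps at $v'$ and $v''$ occurs together. The distinct inequalities can therefore be listed from the leaves upward, without enumerating $\mathcal A$.

## B PROOFS FOR JUNCTION-TREE TRACK-AND-STOP

### B.1 Auxiliary facts

We use Ville's inequality (Ville, 1939): a nonnegative supermartingale $(M_t)$ with constant $M_0$ satisfies $\mathbb P(\sup_tM_t\ge c)\le M_0/c$ for every $c>0$.

Let $X_{t,j}$ be the sum of the standardized noises observed on local arm $j$ up to round $t$. Thus $X_{t,j}=N_{t,j}(\hat\theta_{t,j}-\theta_j)/\sigma$ for $t\ge n_0$. For $\lambda\in\mathbb R^d$ and $r\in(0,1)$, the processes

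$$
G_t(\lambda)=\prod_je^{\lambda_jX_{t,j}-\lambda_j^2N_{t,j}/2}
\qquad\text{and}\qquad
(1-r)^{N_{t,j}}e^{rP_{t,j}}\tag{9}
$$

are nonnegative supermartingales starting at one. For the first, given $\mathcal F_{t-1}$ and $a_t$, the new noises are independent standard Gaussians, so the one-step ratio has mean one. For the second, the one-step ratio has conditional mean $(1-rp_{t,j})e^{rp_{t,j}}\le1$.

### B.2 Proof of Lem. 4: relative errors

Let $r=\frac\varepsilon2\min\{1,\Delta_{\min}/(4\rho\sigma)\}$, so $r\le\frac12$. Define

$$
W=\sup_{t\ge0}\ \max_j\ \max\Big\{r|X_{t,j}|-\tfrac{r^2}2N_{t,j},\ \ rP_{t,j}+N_{t,j}\log(1-r)\Big\}\ \ge0.
$$

Then $e^W$ is the supremum of $3d$ processes of the form (9). Ville's inequality gives $\mathbb P_\theta(W\ge x)\le3d\,e^{-x}$, so all moments of $W$ are finite.

Since $\log(1-r)\ge-r-r^2$ for $r\le\frac12$, the definition of $W$ gives, for all $t$ and $j$,

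$$
\max\{|X_{t,j}|,\ P_{t,j}-N_{t,j}\}\le rN_{t,j}+W/r.
$$

Once $t\ge(n_0\lceil W/r^2\rceil)^2$, forced exploration (5) makes the right side at most $2rN_{t,j}$. For such $t\ge n_0$,

$$
2\rho\|\hat\theta_t-\theta\|_\infty\le4\rho\sigma r\le\varepsilon\Delta_{\min}/2,\qquad
P_t\le(1+2r)N_t\le(1+\varepsilon)N_t.
$$

Choose a deterministic $t_0\ge n_0$ such that $2\rho\eta_t\le\varepsilon\Delta_{\min}/2$ and $\xi_t\le\varepsilon$ for all $t\ge t_0$. Let $R$ be the first update time at or after $\max\{t_0,(n_0\lceil W/r^2\rceil)^2\}$. Then (8) holds for all $t\ge R$. Consecutive update times have bounded ratios, so $R$ is at most a constant times $1+W^2$. □

### B.3 Proof of Prop. 5: evidence growth

Let $t\ge R$ and $a\ne a^\star$. By (8), each of

$$
\hat\theta_t(a^\star)-\hat\theta_t(a),\qquad
\vartheta_t(a^\star)-\vartheta_t(a),\qquad
\vartheta_t(a^\star)-\vartheta_t(a)-\rho\eta_t
$$

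is within $\varepsilon\Delta_{\min}$ of $\Delta(a)$. Since $1+\varepsilon\le\gamma$, each lies in $[\Delta(a)/\gamma,\gamma\Delta(a)]$. So $a^\star$ is the unique best action of both $\hat\theta_t$ and $\vartheta_t$, and the definitions of $T$ and $\underline Z_t$ give

$$
\gamma^{-2}T_\theta\le T_{\vartheta_t}\le\gamma^2T_\theta,\qquad
\gamma^{-2}\le2\sigma^2\,T_\theta(N_t)\,\underline Z_t\le\gamma^2.\tag{10}
$$

**Upper bound.** Since $N_t/t\in\tilde\Lambda$, we have $T_\theta(N_t)\ge T^\star_\theta/t$. By (10), $\Gamma\underline Z_t\le\gamma^2t$.

**Lower bound.** The target is replaced at every update from time $R$ on, including $R$ itself. By (4) and (10), the target chosen at such a time $t'$ satisfies

$$
T_\theta(w^\mu)\le\gamma^2T_{\vartheta_{t'}}(w^\mu)\le\gamma^3T^\star_{\vartheta_{t'}}\le\gamma^5T^\star_\theta.
$$

Let $m\ge t-R-\sqrt t$ be the number of unforced rounds in $(R,t]$. If $m=0$, the bound is trivial. Otherwise let $\bar p$ be the average of $p_s$ over those rounds. Convexity gives $T_\theta(\bar p)\le\gamma^5T^\star_\theta$, and (8) gives $\gamma N_t\ge P_t\ge m\bar p$. By monotonicity and homogeneity,

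$$
T_\theta(N_t)\le\frac\gamma m\,T_\theta(\bar p)\le\frac{\gamma^6T^\star_\theta}m.
$$

By (10), $\Gamma\underline Z_t\ge\gamma^{-8}m$. □

### B.4 Proof of Lem. 6: validity of the boundary

With $\kappa$ as in (7), consider the probability measure

$$
\nu=\sum_{k\ge1}\frac1{k(k+1)}\,\mathcal N(0,\kappa e^{1-k}).
$$

Given $n\ge1$ and $x\in\mathbb R$, keep only the term $k=1+\lfloor\log n\rfloor$. For this term $v=n\kappa e^{1-k}$ lies in $[\kappa,e\kappa)$, and the Gaussian integral gives

$$
\int e^{\lambda x-\lambda^2n/2}\,d\nu(\lambda)
\ge\frac{\exp\big(\frac v{1+v}\frac{x^2}{2n}\big)}{k(k+1)\sqrt{1+v}}
\ge\frac{\exp\big(\frac\kappa{1+\kappa}\frac{x^2}{2n}\big)}{2\kappa^2(1+\log n)^2}.\tag{11}
$$

The last step uses $k(k+1)\le2k^2$ and $\sqrt{1+e\kappa}\le\kappa^2$, which holds for $\kappa\ge2$.

By Tonelli's theorem, $\int G_t(\lambda)\,d\nu^{\otimes d}(\lambda)$ is a nonnegative supermartingale starting at one. By Ville's inequality, it stays below $1/\delta$ with probability at least $1-\delta$. It is the product over $j$ of the integrals in (11) with $(x,n)=(X_{t,j},N_{t,j})$. On that event, taking logarithms gives, for all $t\ge n_0$,

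$$
\sum_j\frac{X_{t,j}^2}{2N_{t,j}}
\le\Big(1+\frac1\kappa\Big)\Big(L+d\log(2\kappa^2)+2\sum_j\log(1+\log N_{t,j})\Big)
\le\beta(t,\delta).
$$

The last inequality follows from (7) and $2(1+1/\kappa)\le3$. □

### B.5 Proof of Thm. 7: correctness and asymptotic optimality

**Error probability.** Suppose the algorithm stops at time $t$ and returns $b\ne a^\star$. Since $\theta(b)<\theta(a^\star)$,

$$
\vartheta_t(b)-\vartheta_t(a^\star)-\rho\eta_t
\le\hat\theta_t(b)-\hat\theta_t(a^\star)
\le\sum_{j\in J(a^\star,b)}|\hat\theta_{t,j}-\theta_j|.
$$

Take $a=a^\star$ in (6) and apply the Cauchy–Schwarz inequality:

$$
\beta(t,\delta)<\underline Z_t\le\sum_j\frac{N_{t,j}(\hat\theta_{t,j}-\theta_j)^2}{2\sigma^2}.
$$

By Lem. 6, this happens with probability at most δ.

**Upper bound on $\tau_\delta$.** Fix $\varepsilon\in(0,1)$, with $\gamma$ and $R$ as in Prop. 5. If $t\ge R$ and $\underline Z_t\le\beta(t,\delta)$, then

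$$
t\le\gamma^8\Gamma\alpha_\delta+R+\big[\sqrt t+3d\gamma^8\Gamma\log(1+\log t)\big].
$$

The bracket is at most $\varepsilon t+c_1$, for a deterministic $c_1\ge0$ that does not depend on δ. Hence $t\le x$, where

$$x=\gamma^9\Gamma\alpha_\delta+\gamma(R+c_1)\ge R.$$

So the stopping condition holds at every check after $x$. The ratios of consecutive checks tend to one, so the first check after $x$ is at most $\gamma x+c_2$, where $c_2$ depends only on $\mathcal Q$ and $\gamma$. Therefore a.s., simultaneously for all δ,

$$
\tau_\delta\le\gamma^{10}\,\Gamma\,\alpha_\delta+\gamma^2(R+c_1)+c_2.\tag{12}
$$

Thus $\tau_\delta$ is a.s. finite and has finite moments of all orders, and JT-TaS is δ-PAC.

**Lower bound on $\tau_\delta$.** By (7), $\beta(t,\delta)\ge L$. Once $L$ exceeds the finitely many values $\underline Z_t$ with $t<R$, we have $\tau_\delta\ge R$. Prop. 5 then gives $L<\underline Z_{\tau_\delta}\le\gamma^2\tau_\delta/\Gamma$.

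**Limits.** Since $\alpha_\delta/L\to1$, the two bounds give, a.s.,

$$
\gamma^{-2}\Gamma\le\liminf_{\delta\downarrow0}\frac{\tau_\delta}L\le\limsup_{\delta\downarrow0}\frac{\tau_\delta}L\le\gamma^{10}\Gamma.
$$

Letting $\varepsilon\downarrow0$ along a sequence proves $\tau_\delta/L\to\Gamma$ a.s. Finally, take $\varepsilon=1/2$ in (12). For all small δ, it bounds $\tau_\delta/L$ by a constant times $1+R$, which lies in every $L^p$ with $p<\infty$. Dominated convergence gives convergence in $L^p$, and hence convergence of the expectations. □
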